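# Solvability and sharp error estimates of the Crank–Nicolson finite element method with nodal control constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control problem; Parabolic equation; Crank–Nicolson; Nodal constraints; Taut string

**Abstract.** This paper studies the Crank–Nicolson finite element method for distributed, box-constrained control of the heat equation. The bounds are imposed at the time nodes, although only averages of consecutive control values enter the scheme. We ask whether the scheme determines a control and how its nodal values behave. For variational discretization in space, we show that these values are described by a taut string. For compatible data with two time derivatives, and without assumptions on the active set, the averaged control approximates the exact midpoint values with order $h^2+k^2$, where $h$ is the mesh size and $k$ the time step. If the control meets a bound with nonzero slope on a spatial set of positive measure, the temporal order is exactly $3/2$ against the exact averages and exactly $1$ at the nodes. These sharpness results require $h^2=o(k^{3/2})$, and the second also requires a nondegeneracy condition at the initial time. Under explicit conditions on the switching times, the usual stepwise optimality system has no solution when $k$ and $h^2/k$ are small. For piecewise linear controls in space, we obtain the order $h^{3/2}+k^2$ against the midpoint values.

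## 1. Introduction

In the control of heating and cooling processes, the actuator has a limited range that must be respected at all times. A simple way to ensure this in a computation is to impose the bounds at the time nodes, because the piecewise linear interpolant of the nodal values is then admissible. The Crank–Nicolson method, however, sees only the average of two consecutive values. An admissible sequence of averages need not come from admissible nodal values, and this paper examines the consequences.

For elliptic problems, finite element error estimates go back to Falk [2]. Second order for the control was reached by variational discretization in [3] and by postprocessing in [4]. For ordinary differential equations, second order Runge–Kutta approximations with control constraints were analysed in [5].

For parabolic problems, Rösch [6] proved order $3/2$ for piecewise linear controls on uniform grids under an assumption on the adjoint state. Space-time finite elements were studied in [7], and Crank–Nicolson schemes without control constraints in [8]. Second order in time with constraints was obtained for Petrov–Galerkin variants by Meidner and Vexler [9], using postprocessing, and by von Daniels, Hinze and Vierling [10], using variational discretization and no assumption on the active set. In these two results the second order control is a pointwise projection of a discrete adjoint state.

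Zhang, Zhao and Hou [1] proposed the standard Crank–Nicolson scheme with bounds on the nodal controls and a variational inequality for each average. They stated the orders $h^2+k^2$ for variational discretization and $h^{3/2-1/s}+k^2$ for piecewise linear controls, where $s$ is a Sobolev exponent. Their analysis takes a discrete solution as given and assumes three time derivatives of the state. The second estimate also uses an assumption on the active set. To our knowledge, neither the solvability of this scheme nor the behaviour of its nodal controls has been studied.

We consider the problem

$$\min_{a\le u\le b}\ \frac12\|y-y_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\alpha2\|u\|^2_{L^2(0,T;L^2(\Omega))}\tag{1.1}$$

subject to

$$y_t-\Delta y=f+u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.\tag{1.2}$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polygon or polyhedron, $\alpha>0$, and $a,b$ are constants. This is the problem of [1] with the identity as control operator.

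The minimization problem behind the scheme always has a solution, and it includes every solution of the system in [1]. Under Assumption 2.1 and for variational discretization, we prove the following.

1. The nodal constraints cost no accuracy in the averaged state and adjoint state, or in the averaged control compared with the exact midpoint values. The order is $h^2+k^2$ for arbitrary active sets (Theorem 3.2).
2. In the control seminorm of [1], the temporal order is $2$ if the control almost never meets a bound with nonzero slope. Otherwise, for $h^2=o(k^{3/2})$, it is exactly $3/2$, and we find the leading term (Theorem 3.3).
3. A suitably normalized nodal control converges with order $h^2+k$. For $h^2=o(k)$ and nondegenerate initial values, its leading error is an alternating mode with an explicit envelope that extends over whole inactive intervals (Theorem 3.4).
4. Under the same two conditions, the system of [1] has no solution on fine meshes if the switching times have no singular distribution and the control leaves and regains the bounds at different speeds on a set of positive measure (Theorem 3.5).

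For piecewise linear controls we prove the order $h^{3/2}+k^2$ in the norms of item 1, again for arbitrary active sets (Theorem 3.6).

The main observation is that a change of sign at every other node turns the constrained problem into a taut string problem, an object familiar from total variation denoising [11,12]. The maximal block argument in Lemma 3.1 is the one used for denoising by Chatterjee [13]. What is new there is the cancellation that produces second differences.

Section 2 introduces the continuous and discrete problems. Section 3 contains the error analysis, and Section 4 gives two examples.

## 2. Optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set $\Pi s=\max\{a,\min\{b,s\}\}$. The constant $C$ may depend on the data and on the mesh regularity, but not on $h$ or $k$. The following assumption is in force throughout.

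**Assumption 2.1.** We have $a<0<b$, $\ f,y_d\in H^2(0,T;L^2(\Omega))$, and $y_0,\Delta y_0,f(0),y_d(T)\in H_0^1(\Omega)$.

The unique solution of (1.1)–(1.2) is characterized by

$$-p_t-\Delta p=y-y_d,\quad p|_{\partial\Omega}=0,\quad p(T)=0,\qquad u=\Pi q,\quad q:=-p/\alpha.\tag{2.1}$$

**Lemma 2.1.** *The state and adjoint state belong to $X=H^2(0,T;L^2(\Omega))\cap H^1(0,T;H^2(\Omega)\cap H^1_0(\Omega))$. In particular, $q_t\in C([0,T];H_0^1(\Omega))$.*

**Proof.** A solution of the heat equation lies in $X$ if its source $F$ is in $H^1(0,T;L^2(\Omega))$ and if $F(0)$, the initial value and the Laplacian of the initial value are in $H_0^1(\Omega)$; see [9, Proposition 2.1] or [10, Lemma 3.2]. Standard regularity gives $y\in H^1(0,T;L^2(\Omega))$ and $y(T)\in H^1_0(\Omega)$, so $p\in X$. Hence $u\in H^1(0,T;L^2(\Omega))$ and $u(0)\in H_0^1(\Omega)$, so $y\in X$. $\square$

For almost every $x$ we thus have $q(x,\cdot)\in H^2(0,T)\subset C^1[0,T]$, and

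$$\Lambda(x):=\max_t|q_t(x,t)|+\int_0^T|q_{tt}(x,t)|\,dt\quad\text{belongs to }L^2(\Omega).$$

Let $v\in H^2(0,T)$. We call $\tau$ a *contact time* of $v$ if $v(\tau)\in\{a,b\}$. It is a *switching time* if in addition $0<\tau<T$ and $v'(\tau)\ne0$. An *arc* is a connected component of $\{t\in[0,T]:a<v(t)<b\}$.

By Rolle's theorem, $v'$ vanishes between any two contact times at the same bound. Therefore

$$\sum_{\tau\text{ contact time of }q(x,\cdot)}|q_t(x,\tau)|\le2\Lambda(x).\tag{2.2}$$

Let $S(x)$ be the set of switching times of $q(x,\cdot)$. They are isolated roots, so they can be enumerated by countably many measurable functions of $x$. We define the *switching measure* on $(0,T)$ by

$$\nu(A)=\int_\Omega\sum_{\tau\in S(x)\cap A}q_t(x,\tau)^2\,dx.$$

It is finite by (2.2).

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a quasi-uniform simplicial mesh, and let $R_h$ be the Ritz projection. For $v\in H^2(\Omega)\cap H^1_0(\Omega)$ we have $\|v-R_hv\|\le Ch^2\|v\|_{H^2}$. Put $k=T/N$, $t_n=nk$, $I_n=(t_{n-1},t_n)$, $v^n=v(t_n)$ and

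$$\bar v^n=\frac{v^n+v^{n-1}}2,\qquad d_tv^n=\frac{v^n-v^{n-1}}k,\qquad(v,w)_k=k\sum_{n=1}^N(v^n,w^n).$$

The norm belonging to $(\cdot,\cdot)_k$ is $\|\cdot\|_k$, and $|||v|||=\|\bar v\|_k$ is the seminorm used in [1].

Let $\mathcal K=\{v\in L^2(\Omega):a\le v\le b\}$. We take $\mathcal K_h=\mathcal K$ for variational discretization and $\mathcal K_h=\mathcal K\cap V_h$ for piecewise linear controls. The scheme of [1] seeks $Y^n,P^n\in V_h$ and $U^n\in\mathcal K_h$, $0\le n\le N$, such that for $1\le n\le N$ and all $w\in V_h$, $v\in\mathcal K_h$,

$$(d_tY^n,w)+(\nabla\bar Y^n,\nabla w)=(\bar f^n+\bar U^n,w),\qquad Y^0=R_hy_0,\tag{2.3}$$

$$-(d_tP^n,w)+(\nabla\bar P^n,\nabla w)=(\bar Y^n-\bar y_d^n,w),\qquad P^N=0,\tag{2.4}$$

$$(\alpha\bar U^n+\bar P^n,v-\bar U^n)\ge0.\tag{2.5}$$

The minus sign in (2.4) is missing in [1, (2.8)] but is used in the proofs there. We set $Q=-P/\alpha$. For $\mathcal K_h=\mathcal K$, inequality (2.5) means $\bar U=\Pi\bar Q$.

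The minimization problem behind this scheme is

$$\min_{U\in\mathcal K_h^{N+1}}\ \frac12|||Y-y_d|||^2+\frac\alpha2|||U|||^2\quad\text{subject to (2.3).}\tag{2.6}$$

Let $Z_h=\{\bar U:U\in\mathcal K_h^{N+1}\}$, and let $\mathcal P_h$ be the metric projection onto $Z_h$ in $\|\cdot\|_k$.

**Lemma 2.2.** *Problem (2.6) has a solution, and $\bar U,Y,P$ are unique. A control $U\in\mathcal K_h^{N+1}$ is optimal if and only if $\bar U=\mathcal P_h\bar Q$. Every solution of (2.3)–(2.5) solves (2.6).*

**Proof.** The set $Z_h$ is convex and weakly compact, and the cost is a strictly convex continuous function of $\bar U$. Summation by parts, using

$$(d_tv^n,\bar w^n)+(\bar v^n,d_tw^n)=d_t(v^n,w^n),\tag{2.7}$$

shows that its gradient is $\alpha\bar U+\bar P$. Optimality is therefore equivalent to $(\alpha\bar U+\bar P,z-\bar U)_k\ge0$ for all $z\in Z_h$. This is the projection formula, and it follows from (2.5) because $Z_h\subset\mathcal K_h^N$. $\square$

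From now on, $(Y,P,U)$ denotes a solution of (2.6).

## 3. Error estimates for the optimal control problem

We begin with the projection at a single point of $\Omega$. For an arbitrary vector $Q\in\mathbb R^{N+1}$, consider

$$\min_{U\in[a,b]^{N+1}}\sum_{n=1}^N\mu_n^2,\qquad\mu_n=\bar U^n-\bar Q^n.\tag{3.1}$$

With $E^n=(-1)^n(U^n-Q^n)$ we have

$$2\mu_n=(-1)^n(E^n-E^{n-1}),\qquad E^n\in J_n:=(-1)^n([a,b]-Q^n).\tag{3.2}$$

Thus $E$ minimizes $\sum(E^n-E^{n-1})^2$ in the tube $(J_n)$. In other words, it is a taut string with free ends. Setting $\mu_0=\mu_{N+1}=0$, the optimality conditions read

$$\mu_n+\mu_{n+1}>0\ \Rightarrow\ U^n=a,\qquad\mu_n+\mu_{n+1}<0\ \Rightarrow\ U^n=b.\tag{3.3}$$

All minimizers have the same $\mu$. We denote by $\mathcal S(Q)$ the minimizer closest to $Q$ in the Euclidean norm.

If some $\bar Q^n$ lies outside $[a,b]$, the minimizer is unique. Indeed, $\mu\neq0$ in that case, so (3.3) fixes one nodal value, and the averages fix the others.

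Put $\delta_l=Q^l-Q^{l-1}$ for $1\le l\le N$ and $\delta_{N+1}=\delta_N$, and define

$$g_l=|\delta_{l+1}-\delta_l|+\frac{\delta_l^2}{b-a},\qquad\rho_n=\frac32\max_{0\le i<n\le j\le N}\frac1{j-i}\sum_{l=i+1}^jg_l,\qquad r_n=\bar U^n-\Pi\bar Q^n.$$

**Lemma 3.1.** *Let $U$ solve (3.1). If $r_n\ne0$, then*

$$|r_n|+|\Pi\bar Q^n-\bar Q^n|=|\mu_n|\le\rho_n.\tag{3.4}$$

*If $Q^n=v(t_n)$ with $v\in H^2(0,T)$, then, with an absolute constant $C$,*

$$k\sum_{n=1}^Nr_n^2\le k\sum_{n=1}^N\rho_n^2\le Ck^4\int_0^T\Big(|v''|^2+\frac{|v'|^4}{(b-a)^2}\Big)dt.\tag{3.5}$$

**Proof.** The equality in (3.4) holds because $\Pi\bar Q^n$ lies between $\bar U^n$ and $\bar Q^n$. By the symmetry $(Q,a,b)\mapsto(-Q,-b,-a)$ we may assume $\mu_n>0$.

Let $s_l=(-1)^{l-n}\mu_l$. Let $\{i+1,\dots,j\}$ be the maximal block containing $n$ on which $s_l\ge\mu_n$, and put $\ell=j-i$. The signs of $\mu_l$ alternate in this block.

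Since $s_i<s_{i+1}$, the sum $\mu_i+\mu_{i+1}$ has the sign of $\mu_{i+1}$. Since $s_{j+1}<s_j$, the sum $\mu_j+\mu_{j+1}$ has the sign of $\mu_j$. By (3.3), $U^i=a$ if $\mu_{i+1}>0$ and $U^i=b$ otherwise. Likewise, $U^j=a$ if $\mu_j>0$ and $U^j=b$ otherwise. If $\ell=1$, this gives $\bar U^n=a>\bar Q^n$ and hence $r_n=0$. Thus $\ell\ge2$.

For $m\in\{i,j\}$, let $\omega_m=a-Q^m$ if $U^m=a$, and $\omega_m=Q^m-b$ if $U^m=b$. By (3.2) the sum of the $s_l$ telescopes:

$$0<\ell\mu_n\le\sum_{l=i+1}^js_l=\tfrac12(\omega_i+\omega_j).\tag{3.6}$$

If $U^i=a$, then $\mu_{i+2}<0$ and so $\bar Q^{i+2}>a$. If $U^i=b$, then similarly $\bar Q^{i+2}<b$. Applying the same reasoning to $\bar Q^{j-1}$, we obtain

$$\omega_i\le\pm\big(\delta_{i+1}+\tfrac12\delta_{i+2}\big),\qquad\omega_j\le\mp\big(\delta_j+\tfrac12\delta_{j-1}\big).$$

In each inequality the upper sign applies when the corresponding nodal value is $a$.

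Any two increments $\delta_l$ in the block differ by at most $D=\sum_{l=i+1}^{j-1}|\delta_{l+1}-\delta_l|$. If $U^i=U^j$, the two bounds have opposite signs. Then $\omega_i+\omega_j\le\frac32D$, and (3.4) follows from (3.6).

If $U^i=a$ and $U^j=b$, let $\sigma=(Q^j-Q^i)/\ell$ be the mean increment. Then

$$0<\ell\sigma-(b-a)=\omega_i+\omega_j\le3(\sigma+D).$$

In particular $1/\ell<\sigma/(b-a)$. By (3.6) and Jensen's inequality,

$$\mu_n\le\frac32\Big(\frac{\sigma^2}{b-a}+\frac D\ell\Big)\le\rho_n.$$

The case $U^i=b$, $U^j=a$ is the same with $\sigma=(Q^i-Q^j)/\ell$.

Finally, the discrete Hardy–Littlewood maximal inequality [14] gives $\sum\rho_n^2\le C\sum g_n^2$. Estimate (3.5) now follows from $|\delta_{l+1}-\delta_l|^2\le2k^3\int_{t_{l-1}}^{t_{l+1}}|v''|^2$ for $l<N$ and $\delta_l^4\le k^3\int_{I_l}|v'|^4$. $\square$

**Lemma 3.2.** *Let $U=\mathcal S(Q)$ and $\hat U=\mathcal S(\hat Q)$, with strings $E$ and $\hat E$. Then*

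$$\max_n|U^n-\Pi Q^n|\le\tfrac12\max_l|\delta_l|,\qquad\max_n|E^n-\hat E^n|\le\max_n|Q^n-\hat Q^n|.$$

**Proof.** Add $\varepsilon\sum(U^n-Q^n)^2$ to the cost in (3.1). The resulting minimizers tend to $\mathcal S(Q)$ as $\varepsilon\downarrow0$, so it suffices to prove both bounds for them. With $w=U-Q$, the derivative of the cost with respect to $U^n$ is

$$\tfrac12\sum_{|l-n|=1}(w^n+w^l)+2\varepsilon w^n.$$

Among the indices with $U^n\ne\Pi Q^n$, if there are any, choose one that maximizes $\omega=|w^n|>0$. By symmetry let $w^n>0$. Then $U^n>a$, so the derivative is nonpositive, and some neighbour $l$ has $w^l<-\omega$. By the choice of $n$ we have $U^l=\Pi Q^l$. Hence $Q^l>b+\omega$, while $Q^n\le b-\omega$. Thus $2\omega<\max|\delta_l|$. Since $|U^m-\Pi Q^m|\le|w^m|$ for all $m$, the first bound follows.

For the second bound, let $\eta=\max|Q^n-\hat Q^n|$, and suppose that $E-\hat E$ has a maximum greater than $\eta$ at $n$. The endpoints of $J_n$ and $\hat J_n$ differ by at most $\eta$, so $E^n>\min J_n$ and $\hat E^n<\max\hat J_n$. Consequently

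$$\tfrac12\sum_{|l-n|=1}(E^n-E^l)+2\varepsilon E^n\le0\le\tfrac12\sum_{|l-n|=1}(\hat E^n-\hat E^l)+2\varepsilon\hat E^n.$$

This is impossible at a positive maximum of $E-\hat E$. Exchanging $E$ and $\hat E$ completes the proof. $\square$

Next we identify the limit of the string. Let $\psi$ be the triangular wave defined by $\psi(s)=s$ for $|s|\le\frac12$ and $\psi(s+1)=-\psi(s)$. Then $|\psi(s)|=\operatorname{dist}(s,\mathbb Z)$.

For $v\in H^2(0,T)$ with $v(0),v(T)\notin\{a,b\}$, define the *envelope* $\Phi_k$ as follows.

- On an arc between two contact times, $\Phi_k$ is affine and takes the value $v'(\tau)\psi(\tau/k)$ at each endpoint $\tau$.
- On an arc with exactly one contact endpoint $\tau$, it is the constant $v'(\tau)\psi(\tau/k)$.
- Elsewhere it is zero.

**Lemma 3.3.** *For such $v$, let $U=\mathcal S((v^n)_n)$. If $t\in(0,T)$ is not a switching time and $n=\lceil t/k\rceil$, then*

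$$(-1)^n\frac{U^n-\Pi v^n}k-\Phi_k(t)\to0\qquad(N\to\infty).$$

**Proof.** By (3.5), $\sum r_l^2\le Ck^3$, and hence $\max|r_l|=o(k)$.

Suppose first that $t$ lies in no arc, say $v(t)\le a$. Then either $v(t)<a$ or $v'(t)=0$. In both cases $\Pi v^n$ and $\Pi\bar v^n$ equal $a+o(k)$. Therefore

$$0\le U^n-a\le2(\bar U^n-a)=o(k),\tag{3.7}$$

which is the claim.

Now let $t$ lie in an arc $J$, and put $e_n=E^n/k$. If $J=[0,T]$, then $U^n=v^n$ for all $n$ and there is nothing to prove. Otherwise, Lemma 3.2 shows that $a<U^n<b$ on each compact subinterval of $J$ once $k$ is small. By (3.2) and (3.3), $e_n$ is affine in $n$ on that subinterval. It is constant if the subinterval contains $0$ or $T$.

Consider a left endpoint $\tau$ of $J$ with $v(\tau)=a$, and let $\sigma=v'(\tau)\ge0$. Let $t_i$ be the first node with $t_i\ge\tau$, and put $\theta=(t_i-\tau)/k$. We claim that

$$e_i=\sigma\psi(\tau/k)+o(1).\tag{3.8}$$

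For $\sigma=0$ this follows as in (3.7). For $\sigma>0$ we have $\bar v^{i-1}<a$, so the same argument gives $U^{i-1}=a+o(k)$. Hence

$$U^i=2\bar U^i-U^{i-1}=a+\sigma k(2\theta-1)^++o(k),\qquad v^i=a+\sigma k\theta+o(k).$$

Thus $e_i=-(-1)^i\sigma\min\{\theta,1-\theta\}+o(1)$, which is (3.8).

If $n>i$ and $t_n\in J$, then $\mu_l=r_l$ for $i<l\le n$. Therefore

$$|e_n-e_i|\le\frac2k\sum_{l=i+1}^n|r_l|\le C(t_n-t_i)^{1/2}.$$

Right endpoints and the upper bound are handled by time reversal and a change of sign.

Remove from $J$ the $\varepsilon$-neighbourhoods of its contact endpoints. On the remaining interval both $e_n$ and $\Phi_k$ are affine, and both are constant if it contains $0$ or $T$. At the ends created by the removal they differ by at most $C\sqrt\varepsilon+o(1)$, because $\Phi_k$ is Lipschitz on $J$ uniformly in $k$. Let $k\to0$ and then $\varepsilon\to0$. $\square$

We now return to the parabolic problem. For $z\in L^2(\Omega)^N$, let $Y(z)$ and $P(z)$ solve (2.3) and (2.4) with $z$ in place of $\bar U$.

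**Lemma 3.4.** *With $\varepsilon=\|z-\Pi\bar q\|_k$, we have*

$$|||Y(z)-y|||+|||P(z)-p|||\le C(h^2+k^2+\varepsilon),\qquad\|d_t(P(z)-p)\|_k\le C(h^2+k+\varepsilon).$$

**Proof.** We first derive a stability estimate. Suppose that $\theta^n\in V_h$, $\xi^n\in H_0^1(\Omega)$, $\theta^0=G^0=0$, and

$$(d_t\theta^n,w)+(\nabla\bar\theta^n,\nabla w)=(F^n+d_tG^n,w)+(\nabla\xi^n,\nabla w)\qquad\forall w\in V_h.\tag{3.9}$$

Let $\varphi$ solve (2.4) with right-hand side $\bar\theta$. Testing with $-d_t\varphi$ gives $\|d_t\varphi\|_k\le\|\bar\theta\|_k$. Testing with $\bar\varphi$ then gives $\|\bar\varphi\|_k\le C\|\bar\theta\|_k$. By (2.7),

$$\|\bar\theta\|_k^2=(F,\bar\varphi)_k-(\bar G,d_t\varphi)_k+(R_h\xi,\bar\theta+d_t\varphi)_k,$$

and therefore

$$\|\bar\theta\|_k\le C\big(\|F\|_k+\|\bar G\|_k+\|R_h\xi\|_k\big).\tag{3.10}$$

Let $\pi v$ denote the sequence of mean values of $v$ over the intervals $I_n$. Integrating (1.2) over $I_n$ shows that $\theta=Y(z)-R_hy$ satisfies (3.9) with

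$$F=\bar f-\pi f+z-\Pi\bar q+d_t(y-R_hy),\qquad\xi=\pi y-\bar y,\qquad d_tG=\gamma:=\Pi\bar q-\pi u.$$

By Lemma 2.1, $\|F\|_k\le C(h^2+k^2+\varepsilon)$. The sequence $\xi$ is $O(k^2)$ in the discrete $L^2(L^2)$ norm and $O(k)$ in the discrete $L^2(H^2)$ norm. Hence $\|R_h\xi\|_k\le C(k^2+h^2k)$.

To estimate $G$, fix $x$. If $I_n$ contains no contact time, then $\Pi$ is affine on the range of $q(x,\cdot)$ over this step, and $|\gamma^n|\le k\int_{I_n}|q_{tt}|$. If $I_n$ contains a contact time $\tau$, then

$$|\gamma^n|\le k\max_{I_n}|q_t|\le k\Big(|q_t(x,\tau)|+\int_{I_n}|q_{tt}|\,dt\Big).\tag{3.11}$$

By (2.2), $|G^n|\le3k^2\Lambda$ for all $n$. The state estimate now follows from (3.10).

The error $\zeta=P(z)-R_hp$ satisfies the time-reversed form of (3.9) with $G=0$, $\xi=\pi p-\bar p$ and

$$F=\bar Y(z)-\bar y_d-\pi(y-y_d)-d_t(p-R_hp).$$

So (3.10) also gives the adjoint estimate. Finally, we write $(\nabla\xi,\nabla w)=-(\Delta\xi,w)$ and test with $-d_t\zeta$. This yields $\|d_t\zeta\|_k\le\|F\|_k+\|\Delta\xi\|_k\le C(h^2+k+\varepsilon)$. $\square$

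Let $u_*^n=u(t_n-k/2)$ denote the exact midpoint values. Since $\Pi$ is Lipschitz, $\|u_*-\Pi\bar q\|_k\le Ck^2$.

**Theorem 3.1.** *For either choice of $\mathcal K_h$, let $\varepsilon_h=\|\mathcal P_h\bar q-\Pi\bar q\|_k$. Then*

$$\|\bar U-u_*\|_k+|||Y-y|||+|||P-p|||\le C(h^2+k^2+\varepsilon_h),\qquad\|d_t(P-p)\|_k\le C(h^2+k+\varepsilon_h).$$

**Proof.** Let $z=\mathcal P_h\bar q$. Adding the variational inequalities for $z$ and $\bar U$ and using (2.7), we find

$$\alpha\|\bar U-z\|_k^2\le(\bar P-\bar p,z-\bar U)_k=-|||Y-Y(z)|||^2+(\bar P(z)-\bar p,z-\bar U)_k.$$

Lemma 3.4 gives $\|\bar U-z\|_k\le C(h^2+k^2+\varepsilon_h)$. A second application of that lemma, with $\bar U$ in place of $z$, completes the proof. $\square$

### 3.1. Variational discretization

In this subsection $\mathcal K_h=\mathcal K$. The map $\mathcal S$ is Lipschitz by Lemma 3.2, so it preserves measurability, and $\mathcal P_h$ acts pointwise in $x$ through (3.1). The solutions of (2.6) are the controls $U$ for which $U(x)$ solves (3.1) with the vector $Q(x)$ for almost every $x$. We call $U(x)=\mathcal S(Q(x))$ the *normalized solution*.

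**Theorem 3.2.** *Every solution of (2.6) satisfies*

$$\|\bar U-u_*\|_k+|||Y-y|||+|||P-p|||\le C(h^2+k^2).$$

**Proof.** Apply (3.5) to $q(x,\cdot)$ and integrate over $\Omega$. By Lemma 2.1 and the embedding $H^1(\Omega)\subset L^4(\Omega)$, we obtain $\varepsilon_h\le Ck^2$. Now use Theorem 3.1. $\square$

In the next two theorems, $N\to\infty$ through all integers and $h$ depends on $N$. We need two facts about a finite measure $\lambda\ge0$ on $(0,T)$:

$$\int\psi(t/k)^2d\lambda\to\frac{\lambda(0,T)}{12}\ \text{ if $\lambda$ is absolutely continuous},\qquad\limsup\int\psi(t/k)^2d\lambda>0\ \text{ if }\lambda\ne0.\tag{3.12}$$

The first is the Riemann–Lebesgue lemma for the periodic function $\psi^2$, whose mean is $1/12$. The second follows from $|\psi(Ns)|+|\psi((N+1)s)|\ge|\psi(s)|>0$ for $s=t/T\in(0,1)$.

**Theorem 3.3.** *We always have $|||u-U|||\le C(h^2+k^{3/2})$, and $|||u-U|||\le C(h^2+k^2)$ if $\nu=0$. If $h^2=o(k^{3/2})$, then*

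$$k^{-3}|||u-U|||^2=\frac14\int_0^T\psi(t/k)^2\,d\nu(t)+o(1).\tag{3.13}$$

*The right-hand side has a positive upper limit whenever $\nu\ne0$. It tends to $\nu(0,T)/48$ if $\nu$ is absolutely continuous.*

**Proof.** Let $c=\bar u-\Pi\bar q$. By Theorem 3.2, $|||u-U|||$ and $\|c\|_k$ differ by at most $C(h^2+k^2)$.

We have $c^n(x)=0$ unless $I_n$ contains a contact time, and in that case $c^n(x)$ obeys the bound (3.11). Thus $k^{-2}\sum_n|c^n|^2\le9\Lambda^2$ by (2.2), which gives $\|c\|_k\le Ck^{3/2}$. If $\nu=0$, the term $q_t(x,\tau)$ in (3.11) vanishes for almost every $x$, and $\|c\|_k\le Ck^2$.

Now fix $x$. For a fixed switching time $\tau\in I_n$, linearization at $\tau$ gives

$$|c^n|=\tfrac12k\,|q_t(x,\tau)|\,|\psi(\tau/k)|+o(k).$$

A switching time that is a node lies in no $I_n$ and has $\psi(\tau/k)=0$.

Choose finitely many switching times such that the others contribute at most $\varepsilon$ to $\sum q_t(x,\tau)^2$. By (3.11), the steps containing none of the chosen times contribute at most $2\varepsilon+2k\int_0^T|q_{tt}|^2dt$ to $k^{-2}\sum|c^n|^2$. It follows that

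$$k^{-2}\sum_n|c^n(x)|^2-\frac14\sum_{\tau\in S(x)}q_t(x,\tau)^2\psi(\tau/k)^2\to0.$$

Dominated convergence gives (3.13), and (3.12) gives the remaining statements. $\square$

**Remark 3.1.** In [1] it is assumed that $y\in H^3(0,T;L^2(\Omega))\cap H^2(0,T;H^2(\Omega))$. For $f$ as in Assumption 2.1, this implies $u\in H^2(0,T;L^2(\Omega))$. Since $u(x,\cdot)$ has a kink at every switching time, it forces $\nu=0$. Theorem 3.3 shows that, for such data, $\nu=0$ is exactly the condition under which the second order estimate in $|||\cdot|||$ stated in [1] holds for (2.6).

To study the nodal values, put $\eta(x)=\max_n|Q^n(x)-q^n(x)|$. The error $e=Q-q$ vanishes at $t_N$, so $\eta^2\le2k\sum_n|\bar e^n|\,|d_te^n|$. Theorem 3.1 with $\varepsilon_h\le Ck^2$ then gives

$$\|\eta\|^2\le C(h^2+k^2)(h^2+k).\tag{3.14}$$

In particular, $\|\eta\|=o(k)$ if $k+h^2/k\to0$.

**Assumption 3.1.** For almost every $x\in\Omega$, $q(x,0)\notin\{a,b\}$.

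Since $q(x,T)=0$, the envelope $\Phi_k(x,\cdot)$ of $q(x,\cdot)$ is then defined for almost every $x$.

**Theorem 3.4.** *The normalized solution satisfies*

$$\big\|\max_n|U^n-u^n|\big\|\le C(h^2+k).$$

*If Assumption 3.1 holds and $h^2=o(k)$, it also satisfies*

$$\sum_{n=1}^N\int_{I_n}\Big\|\frac{U^n-u^n}k-(-1)^n\Phi_k(\cdot,t)\Big\|^2dt\to0.\tag{3.15}$$

*If moreover $\nu\ne0$, then $\limsup k^{-1}\|U-u\|_k>0$ for every choice of solutions of (2.6).*

**Proof.** Let $\hat U(x)=\mathcal S((q^n(x))_n)$. Lemma 3.2 gives

$$|U^n-\hat U^n|\le2\eta,\qquad|\hat U^n-u^n|\le\tfrac12k\Lambda.$$

Together with (3.14), this proves the first estimate. Since $|\Phi_k|\le\Lambda/2$, Lemma 3.3 and dominated convergence prove (3.15) for $\hat U$. By (3.14) it then holds for $U$.

An affine function with end values $A$ and $B$ has mean square $(A^2+AB+B^2)/3\ge(A^2+B^2)/6$. Every switching time is an endpoint of an arc. Hence

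$$\int_0^T\|\Phi_k\|^2dt\ge\frac16\int_0^T\psi(t/k)^2\,d\tilde\nu,$$

where $\tilde\nu$ is defined like $\nu$, with each term multiplied by the length of the adjoining arc. If $\nu\ne0$, then $\tilde\nu\ne0$, and (3.12) gives the lower bound for the normalized solution.

For other solutions, note that $\Phi_k(x,\cdot)=0$ unless $S(x)\ne\emptyset$. If $S(x)\ne\emptyset$, then $q(x,\cdot)$ leaves $[a,b]$, and so does $\bar Q(x)$ once $k$ and $\eta(x)$ are small. The minimizer of (3.1) at $x$ is then unique. On $\{x:S(x)\neq\emptyset\}$, any solution therefore agrees with the normalized one outside a set whose measure tends to zero. Since $|\Phi_k|\le\Lambda/2$, this set does not affect the lower bound. $\square$

Each end of an arc thus prescribes an amplitude for the alternating mode. Inequality (2.5) requires the amplitude to be constant along the arc, and the two prescriptions can conflict.

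**Theorem 3.5.** *Let Assumption 3.1 hold and let $\nu$ be absolutely continuous. Suppose that, for $x$ in a set of positive measure, $q(x,\cdot)$ has an arc between two contact times $\tau_1<\tau_2$ with*

$$|q_t(x,\tau_1)|\ne|q_t(x,\tau_2)|.$$

*Then there are $c_0,\varepsilon_0>0$ such that*

$$\|\bar U-\Pi\bar Q\|_k\ge c_0k^2\qquad\text{whenever }k+h^2/k\le\varepsilon_0.\tag{3.16}$$

*For all these meshes, the system (2.3)–(2.5) has no solution.*

**Proof.** There are rational numbers $t'<t''$ and a set $\Omega_0$ of positive measure with two properties. For $x\in\Omega_0$, the interval $[t',t'']$ lies in such an arc $(\tau_1(x),\tau_2(x))$. Moreover, with $\sigma_i=q_t(x,\tau_i(x))$, the difference $\sigma_1^2-\sigma_2^2$ has one strict sign on $\Omega_0$.

Suppose that (3.16) fails. Then there is a sequence of meshes with $k+h^2/k\to0$ and $\|\bar U-\Pi\bar Q\|_k=o(k^2)$. We may take $U$ normalized. By (3.14) and the Cauchy–Schwarz inequality, a subsequence satisfies

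$$\eta(x)=o(k),\qquad\sum_n|\bar U^n(x)-\Pi\bar Q^n(x)|=o(k)\qquad\text{for almost every }x.$$

Fix such a point $x\in\Omega_0$, and let $n'=\lceil t'/k\rceil$ and $n''=\lceil t''/k\rceil$. Eventually $\bar Q^n(x)\in[a,b]$ for $n'<n\le n''$, so (3.2) gives $E^{n''}-E^{n'}=o(k)$. By Lemma 3.2, the same holds for the string built from $q(x,\cdot)$. Lemma 3.3 then yields $\Phi_k(x,t'')-\Phi_k(x,t')\to0$. Since $\Phi_k$ is affine on the arc,

$$\sigma_1\psi(\tau_1/k)-\sigma_2\psi(\tau_2/k)\to0\qquad\text{almost everywhere in }\Omega_0.$$

By dominated convergence,

$$\int_{\Omega_0}\big(\sigma_1^2\psi(\tau_1/k)^2-\sigma_2^2\psi(\tau_2/k)^2\big)\,dx\to0.$$

The image of the measure $\sigma_i^2\,dx$ on $\Omega_0$ under $\tau_i$ is bounded by $\nu$, so it is absolutely continuous. By (3.12), the same integral tends to $\frac1{12}\int_{\Omega_0}(\sigma_1^2-\sigma_2^2)\,dx\ne0$. This contradiction proves (3.16).

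By Lemma 2.2, a solution of (2.3)–(2.5) would solve (2.6) with $\bar U=\Pi\bar Q$, which (3.16) excludes. $\square$

Theorem 3.2 also gives $\|\bar U-\Pi\bar Q\|_k\le C(h^2+k^2)$. For $h\le Ck$, the defect in (3.16) therefore has exact order $k^2$.

### 3.2. Piecewise linear control discretization

We now take $\mathcal K_h=\mathcal K\cap V_h$. The following inequality replaces the assumption on the active set used in [1,7]. It is a variant of the known regularity properties of truncated Sobolev functions [15], and we include a direct proof.

**Lemma 3.5.** *For $v\in H^2(\Omega)$, $c\in\mathbb R$ and $\delta>0$,*

$$\int_{\{|v-c|\le\delta|\nabla v|\}}|\nabla v|^2\,dx\le C\delta\|v\|_{H^2}^2.$$

**Proof.** First let $v\in C_c^\infty(\mathbb R^d)$, and put

$$R=\big((v-c)^2+\delta^2|\nabla v|^2+\varepsilon^2\big)^{1/2},\qquad s=(v-c)/R.$$

Then $|s|\le1$ and

$$R^3\nabla s=(\delta^2|\nabla v|^2+\varepsilon^2)\nabla v-(v-c)\delta^2D^2v\,\nabla v.$$

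It follows that

$$\operatorname{div}\big(s|\nabla v|\nabla v\big)\ge\delta^2|\nabla v|^5R^{-3}-C|\nabla v|\,|D^2v|.$$

Integration over $\mathbb R^d$ gives $\int\delta^2|\nabla v|^5R^{-3}\le C\|v\|_{H^2}^2$. By extension, density and Fatou's lemma, this holds on $\Omega$ for every $v\in H^2(\Omega)$. Let $\varepsilon\to0$. On the set in question, the limiting integrand is at least $2^{-3/2}\delta^{-1}|\nabla v|^2$. $\square$

**Theorem 3.6.** *Every solution of (2.6) satisfies*

$$\|\bar U-u_*\|_k+|||Y-y|||+|||P-p|||\le C(h^{3/2}+k^2).$$

**Proof.** Let $q_h$ be the spatial $L^2$ projection of $q$ onto $V_h$, and let $m=\bar q_h$. Then $\|m-\bar q\|_k\le Ch^2$, and both $\mathcal P_h$ and $\Pi$ are nonexpansive. By Theorem 3.1, it suffices to estimate $\|\mathcal P_hm-\Pi m\|_k$.

At each vertex $x_j$, apply $\mathcal S$ to the vector $(q_h^n(x_j))_n$. Linear interpolation in space gives $W\in\mathcal K_h^{N+1}$, and we put $w=\bar W\in Z_h$. Let $\rho_K^n$ be the largest of the numbers $\rho_n$ from Lemma 3.1 at the vertices of the element $K$.

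We use (3.5), the equivalence of the $L^2$ and $L^4$ norms on $V_h$ with the corresponding vertex sums, and the stability of the $L^2$ projection in $L^2$ and $H_0^1$. These give

$$k\sum_n\sum_K|K|\,(\rho_K^n)^2\le Ck^4.\tag{3.17}$$

Since $\mathcal P_hm$ takes values in $[a,b]$,

$$\begin{aligned}\|\mathcal P_hm-\Pi m\|_k^2&\le\|\mathcal P_hm-m\|_k^2-\|\Pi m-m\|_k^2\\&\le\|w-\Pi m\|_k^2+2(w-\Pi m,\Pi m-m)_k.\end{aligned}\tag{3.18}$$

Fix $n$ and $K$, and omit the index $n$. Let $o\le h|\nabla m|$ be the oscillation of $m$ on $K$. We distinguish two cases.

Suppose that $\operatorname{dist}(m(K),\{a,b\})>o$. Then $w-\Pi m$ is affine on $K$ and bounded by $\rho_K$, and $\max_K|\Pi m-m|\le2\min_K|\Pi m-m|$. Either $w-\Pi m$ vanishes on $K$, or (3.4) applies at some vertex and gives $|\Pi m-m|\le2\rho_K$ on $K$. The integrand on the right of (3.18) is therefore at most $5\rho_K^2$.

In the other case, $|m-c|\le2o$ on $K$ for some $c\in\{a,b\}$. Then $|\Pi m-m|\le2o$ and $|w-\Pi m|\le\rho_K+o$. The integrand is at most $C(\rho_K^2+h^2|\nabla m|^2)$, and $K$ lies in the set $A_c=\{|m-c|\le2h|\nabla m|\}$.

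It remains to estimate the integral of $h^2|\nabla m|^2$ over $A_c$. Put $v=\bar q^n$ and $\chi=|v-m|+2h|\nabla(v-m)|$, so that $\|\chi\|\le Ch^2\|v\|_{H^2}$. On $A_c$ we have

$$|v-c|\le2h|\nabla v|+\chi,\qquad h|\nabla m|\le h|\nabla v|+\chi.$$

Splitting $A_c$ according to whether $h|\nabla v|\le\chi$, and using Lemma 3.5, we obtain

$$h^2\int_{A_c}|\nabla m|^2\,dx\le4\|\chi\|^2+4h^2\int_{\{|v-c|\le3h|\nabla v|\}}|\nabla v|^2\,dx\le Ch^3\|v\|_{H^2}^2.$$

With (3.17) and (3.18), this yields $\varepsilon_h\le C(h^{3/2}+k^2)$. $\square$

## 4. Examples

The first example shows the obstruction at a single point. The second satisfies all the hypotheses of Section 3.1.

**Example 4.1.** In (3.1), take $[a,b]=[0,5]$ and $Q=(-2,0,2,4,6,8)$. Then $\Pi\bar Q=(0,1,3,5,5)$. Admissible nodal values with these averages would have to begin with $0,0,2,4,6$, and the last of these violates the upper bound.

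The solution of (3.1) is

$$U=\big(0,0,\tfrac53,\tfrac{14}3,5,5\big),\qquad\mu=\big(1,-\tfrac16,\tfrac16,-\tfrac16,-2\big),$$

as one checks from (3.3). Its string $E=(2,0,-\frac13,-\frac23,-1,3)$ is straight across the inactive interval.

**Example 4.2.** Let $\Omega=(0,1)^2$, $T=\alpha=1$, $a=-1$, $b=1$, $f=0$ and $y_0=0$. Set

$$q(x,t)=\beta(t)s(x),\qquad\beta(t)=6(1-t)(1-3t),\qquad s(x)=\sin(\pi x_1)\sin(\pi x_2).$$

Let $u=\Pi q$ and $p=-q$, let $y$ solve (1.2), and define $y_d=y+p_t+\Delta p$. Then (2.1) holds. The regularity result quoted in the proof of Lemma 2.1 gives $y\in X$, so Assumption 2.1 is satisfied. Assumption 3.1 holds because $\{6s=1\}$ is a null set.

The function $\beta$ decreases from $6$ to $-2$ on $[0,2/3]$, and $|\beta'|$ is strictly decreasing there. At every point with $s(x)>1/2$, the control therefore passes from the upper bound to the lower bound, with different speeds at the two ends.

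If $A\subset(0,1)$ is a null set, then so is $\{\pm1/\beta(t):t\in A,\ \beta(t)\ne0\}$. Its preimage under $s$ is null because $\nabla s\ne0$ almost everywhere. Hence $\nu$ is absolutely continuous, and it is nonzero.

Take variational discretization with $h$ proportional to $k$. The system (2.3)–(2.5) has no solution on all sufficiently fine meshes. The normalized solution of (2.6) satisfies

$$\|\bar U-u_*\|_k=O(k^2),\qquad|||U-u|||\sim\Big(\frac{\nu(0,1)}{48}\Big)^{1/2}k^{3/2},\qquad0<\limsup\frac{\|U-u\|_k}k<\infty.$$

## 5. Conclusion

With bounds on the nodal controls, the stepwise optimality system of the Crank–Nicolson method can be unsolvable on all fine meshes. The underlying minimization problem is always solvable. Under Assumption 2.1 it retains second order in time for the averaged state and adjoint state, and for the averaged control compared with the exact midpoint values. For variational discretization and nonzero switching measure, the same control has the exact orders $3/2$ against the exact averages and $1$ at the nodes, under the mesh and nondegeneracy conditions of Theorems 3.3 and 3.4.

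The analysis covers uniform time steps and the identity as control operator. We have not proved the nodal asymptotics or the nonexistence theorem for piecewise linear controls in space, and we do not claim that the spatial order in Theorem 3.6 is optimal for the state.
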